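# Doubly Exponential Solution Horizons in Weakly Ergodic Markov Decision Processes with Nonhomogeneous Rewards

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We ask how far ahead one must look to find the first decision of an undiscounted Markov decision process with $n$ states, stationary transition probabilities and bounded, stage dependent rewards. We assume that every strategy is weakly ergodic, that positive transition probabilities are at least $p$, and that the best first decision wins by a fixed margin. For large $n$ and $p\le 1/n$, the worst case solution horizon is $p^{-\Theta(3^n)}$. If the rewards have period at most $\Pi\le 3^{n/2}$, it is $p^{-\Theta(n\Pi)}$. Thus nonhomogeneity in the rewards alone costs a full exponential. Doubly exponential horizons also occur with two actions per state and transition probabilities $0$, $1/2$ and $1$.

---

Nonhomogeneous Markov decision processes are usually solved by lengthening a finite horizon until the first decision can be certified. Hopp, Bean and Smith [1987] showed that weak ergodicity can take the place of discounting in this approach. Bean, Smith and Lasserre [1990] extended the theory to denumerable states and gave a cost based stopping rule. Their rule terminates when the coefficients of ergodicity are summable and the best first decision is unique. Later rules appear in Bean, Hopp and Duenyas [1992], Cheevaprawatdomrong, Schochetman, Smith and Garcia [2007], and Neustroev, de Weerdt and Verzijlbergh [2019].

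Our question is how many stages any such rule must examine. If transition probabilities may vary freely with the stage, forgetting can be arbitrarily slow. We therefore hold them fixed and let only the rewards vary. When the rewards are also fixed and the optimal policy is unique, Morton and Wecker [1977] showed that the asymptotic rate of convergence is governed by that policy's transition matrix.

The closest earlier work concerns products of stochastic matrices. Paz [1971] showed that, in a weakly ergodic set of $n\times n$ matrices, the rows of any product overlap after at most $3^n/2$ factors. Blondel and Olshevsky [2014] characterized such sets and proved that recognizing them is NP-hard. Chevalier, Hendrickx and Jungers [2016] found the worst case period, of order $3^n/\sqrt n$, of a shortest nonconvergent product. These results describe when rows overlap, rather than by how much. Paz's bound implies a doubly exponential upper bound on the time needed to forget the initial state, which Chatterjee, Lurie, Saona and Ziliotto [2024] use for unobservable processes. We know of no earlier doubly exponential lower bound, either for this time or for solution horizons.

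We prove such a bound, and it matches the upper bound to within a constant factor in the exponent. It applies to every stopping rule that must handle arbitrary bounded rewards. In the worst case, therefore, the rule of Bean, Smith and Lasserre cannot be substantially improved. In our main example every stationary policy mixes in polynomial time when $p=1/n$, and all stationary rewards with the same margin have polynomial solution horizons. We also find how the horizon grows with the period of the rewards.

Section 1 defines the horizons and Section 2 bounds them from above. Section 3 constructs the examples and proves the main theorems. Section 4 concludes.

## 1. Problem Statement

### 1.1 Notation

There are $n\ge2$ states, each with a finite nonempty set of actions. An action $y$ has a row vector $P(y)$ of transition probabilities, the same at every stage. We call these data a *law*. The *support* of $y$ is the support of $P(y)$.

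A policy selects one action in each state. A strategy $x=(x_0,x_1,\dots)$ is a sequence of policies, and $x_k^i$ is its action in state $i$ at stage $k$. We write $P(x_k)$ for the transition matrix of $x_k$, and

$$T_k^l(x)=P(x_k)\cdots P(x_{l-1}),\qquad T_k^k(x)=I.$$

Let $e$ be the vector of ones and $\operatorname{sp}w=\max_iw^i-\min_iw^i$. The Hajnal coefficient of a stochastic matrix is

$$\tau(P)=\tfrac12\max_{i,j}\sum_l|P_{il}-P_{jl}|.$$

It is submultiplicative, and $\operatorname{sp}(Pw)\le\tau(P)\operatorname{sp}w$. If two probability vectors $\mu,\mu'$ both give mass at least $\kappa$ to some state, then $(\mu-\mu')w\le(1-\kappa)\operatorname{sp}w$.

**Definition:** A law is *weakly ergodic* if $\tau(T_0^N(x))\to0$ for every strategy $x$. An *$(n,p)$-law* is a weakly ergodic law with $n$ states whose positive transition probabilities are at least $p$.

Action $y$ earns $r_k(y)$ at stage $k$, where $|r_k(y)|\le1$. There is no discounting. The rewards have *period* $\Pi$ if $r_{k+\Pi}=r_k$ for all $k$. Let $R_k(x_k)$ be the reward vector of a policy. Let $V_k(N)$ be the vector of optimal expected rewards over stages $k,\dots,N-1$, with $V_N(N)=0$.

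### 1.2 Solution and Forecast Horizons

Fix an initial state $i_0$. For an action $y$ at $i_0$, put

$$v(y;N)=r_0(y)+P(y)V_1(N).$$

Differences of these values converge under weak ergodicity (Lemma 2).

**Definition:** The action $y^*$ has *margin* $\delta>0$ if $\lim_N[v(y^*;N)-v(y;N)]\ge\delta$ for every other action $y$ at $i_0$. A *solution horizon* is an $N$ such that $y^*$ uniquely maximizes $v(\cdot\,;N')$ for all $N'\ge N$. It is a *forecast horizon* if this remains true under every admissible change of the rewards at stages $N,N+1,\dots$.

An action with a margin is the first decision of every algorithmically optimal strategy, that is, of every accumulation point of finite horizon optima.

Consider all problems with an $(n,p)$-law and a first decision of margin $1/8$. Let $H(n,p)$ be the supremum of their least solution horizons, and $F(n,p)$ the supremum of their least forecast horizons. Let $H(n,p,\Pi)$ be the first supremum restricted to rewards of period at most $\Pi$.

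**Remark:** Add denumerably many states that lead directly to state 1. By Lemma 1 below, each of these problems then satisfies Assumptions (1) through (5) of Bean, Smith and Lasserre. Our lower bounds therefore apply in their setting.

## 2. Upper Bounds on the Horizon

### 2.1 Separated Runs

The following notion is a finite version of the avoiding sets of Blondel and Olshevsky. Its index runs backward in time.

**Definition:** A *separated run* of length $\ell$ is a sequence $(A_t,B_t)$, $0\le t\le\ell$, of pairs of disjoint nonempty sets of states with the following property. Each state of $A_{t+1}$ has an action supported in $A_t$, and each state of $B_{t+1}$ has an action supported in $B_t$.

Put $\theta_\ell=\max_x\tau(T_0^\ell(x))$. Let $\nu=(3^n-2^{n+1}+1)/2$, the number of unordered pairs of disjoint nonempty sets of states.

**Lemma 1** (Paz): A law is weakly ergodic if and only if its separated runs have bounded length. For an $(n,p)$-law,

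$$\theta_\ell\le(1-p^\nu)^{\lfloor\ell/\nu\rfloor},\qquad \sum_{\ell\ge0}\theta_\ell\le\nu p^{-\nu}.$$

**Proof:** Suppose two rows of $T_0^\ell(x)$ have disjoint supports. The two processes then have disjoint supports at all earlier stages. These supports, in reverse order, form a run of length $\ell$. Hence, if no such run exists, any two rows share an entry of size at least $p^\ell$, and $\theta_\ell\le1-p^\ell$.

A run of length $\nu$ repeats an unordered pair. Repeating the policies used between the two occurrences keeps two processes apart forever. So a weakly ergodic law has no run of length $\nu$. Submultiplicativity gives the remaining claims. ∎

### 2.2 Arbitrary Rewards

The next lemma is a form of the coherent value estimate of Bean, Smith and Lasserre. Put $\eta_N=2\theta_{N-1}\sum_{\ell\geq 0}\theta_\ell$.

**Lemma 2:** For a weakly ergodic law and $N'\ge N\ge1$,

$$\operatorname{sp}V_N(N')\le2\sum_{\ell\ge0}\theta_\ell,\qquad \operatorname{sp}\,[V_1(N')-V_1(N)]\le\eta_N.$$

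If the margin exceeds $2\eta_N$, then $N$ is a forecast horizon.

**Proof:** The first bound follows by writing $V_N(N')=\sum_{l=N}^{N'-1}T_N^l(x)R_l(x_l)$ for an optimal $x$.

For the second, let $W(\lambda)$ be the optimal value at stage 1 when the problem ends at stage $N$ with terminal reward $\lambda V_N(N')$. For each $\lambda$, one of finitely many strategies is optimal from all states at once. Thus $W$ is continuous and piecewise affine, with slopes of the form $T_1^N(x)V_N(N')$. Each slope has span at most $\eta_N$. Integrate over $0\le\lambda\le1$.

Consequently, the difference between two action values moves by at most $\eta_N$ after horizon $N$, whatever the later rewards. A margin above $2\eta_N$ gives a lead above $\eta_N$ at horizon $N$, and no continuation can erase it. ∎

**Theorem 3:** If $n\ge5$ and $p\le1/2$, then $F(n,p)\le p^{-3^n/2}$.

**Proof:** Take $N=1+\nu\lceil p^{-\nu}\ln(33\nu p^{-\nu})\rceil$. Lemma 1 gives $2\eta_N\le4/33<1/8$, so $N$ is a forecast horizon. The logarithm is at most $2\nu/p$. Hence

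$$N+1\le3\nu^2p^{-\nu-1}\le p^{-\nu-4n-1}\le p^{-3^n/2}.\qquad∎$$

**Remark:** At horizon $N+1$, the test of Bean, Smith and Lasserre compares the lead with twice a tail sum of coefficients of ergodicity. That threshold is at most $2\sum_{\ell\ge N-1}\theta_\ell\le\eta_N$. Their algorithm therefore also stops within the bound of Theorem 3.

### 2.3 Periodic Rewards

Suppose the rewards have period $\Pi$. By Lemma 2, applied at each stage, the limits $b_k=\lim_N[V_k(N)-V_k^1(N)e]$ exist. They have period $\Pi$ and satisfy

$$b_k+g_ke=\max_{x_k}[R_k(x_k)+P(x_k)b_{k+1}]$$

for some scalars $g_k$. Let $f$ be a strategy of period $\Pi$ attaining these maxima.

Fix $N$, let $x$ be optimal for horizon $N$, and put $w_k=V_k(N)-b_k-(g_k+\dots+g_{N-1})e$. Subtracting the two optimality equations gives

$$P(f_k)w_{k+1}\le w_k\le P(x_k)w_{k+1}.$$

Such inequalities are standard in value iteration; see Federgruen, Schweitzer and Tijms [1978]. They show that $\operatorname{sp}w_k\le\operatorname{sp}w_{k+1}$.

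They also give a contraction. Start one process from $i$ under $x$ and another from $j$ under $f$, both at stage $k$. Suppose that, at some common stage no later than $k+J\le N$, both give probability at least $\kappa$ to a common state. Then

$$w_k^i-w_k^j\le(1-\kappa)\operatorname{sp}w_{k+J}.\tag{1}$$

Finally, $w_N=-b_N$, and differences of action values at horizon $N$ lie within $\operatorname{sp}w_1$ of their limits.

To use (1), we need a mixing bound for a single matrix.

**Lemma 4:** There is an absolute constant $C_0$ with the following property. Let $Q$ be an $n\times n$ stochastic matrix with $\tau(Q^t)\to0$, stationary vector $\pi$, and positive entries at least $q$, where $q\le1/2$. Then the positive entries of $\pi$ are at least $q^{n-1}/n$. For $t_0=\lceil q^{-C_0n}\rceil$, every row of $Q^{t_0}$ is at least $\pi/2$.

**Proof:** The support $Z$ of $\pi$ is the only closed class, and it is aperiodic. Some state of $Z$ has mass at least $1/n$, and it reaches every state of $Z$ within $n-1$ steps. This proves the first claim.

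Put $K=Q-e\pi$, so that $K^t=Q^t-e\pi$. Let $K\phi=\lambda\phi$ with $\lambda\ne0$ and $\phi\neq0$. Then $\pi\phi=0$ and $Q\phi=\lambda\phi$. Write $\epsilon=1-|\lambda|$ and $\omega=\lambda/|\lambda|$.

If $\phi$ vanishes on $Z$, then $|\lambda|^n\le1-q^n$, and so $\epsilon\ge q^n/n$.

Otherwise scale $\phi$ so that $\phi_i=1=\max_{j\in Z}|\phi_j|$ for some $i\in Z$. For $t\le3n$,

$$\sum_j(Q^t)_{ij}\,[1-\operatorname{Re}(\omega^{-t}\phi_j)]=1-|\lambda|^t\le3n\epsilon,$$

and every term is nonnegative. Therefore

$$|\phi_j-\omega^t|\le\zeta:=(6n\epsilon q^{-3n})^{1/2}\quad\text{whenever }(Q^t)_{ij}>0,\ t\le3n.\tag{2}$$

Consider the lengths, at most $3n$, of closed walks at $i$. Every simple cycle length in $Z$ is a difference of two of them, so their greatest common divisor is 1. Fix a positive one, $t^*$. Some sum of at most $t^*$ of these lengths equals $1+ct^*$, with $0\le c\le3n$. Applying (2) with $j=i$ gives $|1-\omega|\le6n\zeta$.

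Each $j\in Z$ is reached from $i$ in fewer than $n$ steps, so $|\phi_j-1|\le7n^2\zeta$. Since $\pi\phi=0$, we must have $7n^2\zeta\ge1$. In both cases, then,

$$|\lambda|\le\rho:=1-q^{3n}/(294n^5)\le 1-q^{13n}.$$

By Schur's theorem, $K$ is unitarily similar to the sum of a diagonal matrix of norm at most $\rho$ and a strictly triangular matrix of norm at most $n$. A product of these two matrices vanishes if it has $n$ or more triangular factors. So, for $t\geq n$, every entry of $K^t$ has modulus at most $n(nt)^n\rho^{t-n}$. For a large absolute constant $C_0$ and $t=t_0$, this is below $q^{n-1}/(2n)$. ∎

**Theorem 5:** There is an absolute constant $C$ such that $H(n,p,\Pi)\le p^{-Cn\Pi}$ for all $n\ge2$, $p\le1/2$ and $\Pi\ge1$.

**Proof:** It suffices to treat rewards of period $\Pi$. Apply Lemma 4 to $Q=T_0^\Pi(f)$, with $q=p^\Pi$. Let $Z_k$ be the support of $\pi T_0^k(f)$. These vectors have period $\Pi$, and their positive entries are at least $q^n/n$.

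We claim that no strategy, from any state and stage, avoids the sets $Z_k$ with certainty for $n\Pi$ further stages. Let $Y_0$ consist of the pairs $(i,k\bmod\Pi)$ with $i\notin Z_k$. Let $Y_{t+1}$ consist of the pairs in $Y_0$ having an action that leads with certainty into $Y_t$. These sets decrease, and $|Y_0|<n\Pi$. If the claim failed, we would have $Y_{t+1}=Y_t\ne\emptyset$ for some $t$. The sections of $Y_t$ and the sets $Z_k$ would then give arbitrarily long separated runs, contrary to Lemma 1.

Now start the two processes of (1) at a stage $k$ divisible by $\Pi$, and put $J=(t_0+n)\Pi$. At stage $k+t_0\Pi$, the process under $x$ gives mass at least $1/n$ to some state. By the claim, at some stage $l$ with $k+t_0\Pi\le l\le k+J$, it gives mass at least $q^n/n$ to a state of $Z_l$. By Lemma 4, the process under $f$ gives that state mass at least $q^n/(2n)\ge q^{2n}$.

Thus (1) holds with $\kappa=q^{2n}$. Using Lemmas 1 and 2 to bound $\operatorname{sp}b_N$, we get

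$$\operatorname{sp}w_1\le2\nu p^{-\nu}(1-q^{2n})^{\lfloor(N-\Pi)/J\rfloor}.$$

Each of $\Pi$, $J$, $q^{-2n}$ and $\ln(16\nu p^{-\nu})$ is at most $q^{-O(n)}$. Hence $\operatorname{sp}w_1<1/8$ for all $N\ge q^{-Cn}$. ∎

## 3. Lower Bounds on the Horizon

### 3.1 Preliminary Results

We first show that a slowly forgetting strategy can be made optimal. The rewards combine a penalty with a potential difference, the device used for reward shaping by Ng, Harada and Russell [1999].

**Lemma 6:** Suppose a weakly ergodic law has states $a^+,a^-$, a strategy $x$, and sets $E_k$, where $x$ and $E_k$ have period $\Pi$. Let $M\ge1$. Suppose that under $x$, starting at stage 1:

(a) the process from $a^-$ is never in $E_k$ at stage $k$;

(b) the process from $a^+$ is in $E_k$ at stage $k$ with probability at least $3/4$, for $1\le k\le M$.

Add an initial state $i_0$ with two actions $y^\pm$ leading with certainty to $a^\pm$. The law remains weakly ergodic. There are rewards of period $\Pi$ for which $y^+$ has margin $1/4$, although

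$$v(y^-;N)\ge v(y^+;N)+1/8\qquad\text{for }1\le N\le M.$$

**Proof:** The new state is left at once and never entered, so weak ergodicity is preserved. Let $h_k$ be one half of the indicator of $E_k$. For an action $y$ at an old state $i$, put

$$r_k(y)=h_k^i-P(y)h_{k+1}-\tfrac12\mathbf 1\{y\ne x_k^i\}.$$

Put $r_k(y^+)=-1/4$ and $r_k(y^-)=0$. All rewards lie in $[-1,1]$.

We claim that $V_k(N)=h_k-T_k^N(x)h_N$ on the old states. This holds for $k=N$. If it holds for $k+1$, then

$$r_k(y)+P(y)V_{k+1}(N)=h_k^i-P(y)T_{k+1}^N(x)h_N-\tfrac12\mathbf 1\{y\ne x_k^i\}.$$

Since $0\le h_N\le e/2$, the maximum is attained at $y=x_k^i$. The claim follows by induction.

Let $\gamma_N$ be the probability in (b) at stage $N$. Then

$$v(y^-;N)=0,\qquad v(y^+;N)=\tfrac14-\tfrac12\gamma_N.$$

We have $\gamma_N\ge3/4$ for $N\le M$. By (a), $\gamma_N\le\tau(T_1^N(x))$, which tends to zero. ∎

### 3.2 Programs

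We next build laws whose separated runs carry out a computation. Listing pairs of disjoint sets in order is also the idea behind the extremal matrices of Chevalier, Hendrickx and Jungers. Related arguments about supports appear in Doyen, Massart and Shirmohammadi [2019]. In a decision process, however, states choose their actions independently. We coordinate them through a cross-intersection condition of the kind studied by Bollobás [1965].

**Definition:** A *program* has a finite set of *cells*, including two *anchors* $a^+,a^-$, and a finite set of *instructions*. Each instruction $I$ has a *guard*, consisting of disjoint sets $G_I^+\ni a^+$ and $G_I^-\ni a^-$. We require

$$G_I^+\cap G_J^-\ne\emptyset\qquad\text{whenever }I\ne J.\tag{3}$$

Each instruction also has *rules* $(i,\sigma,j)$, where $\sigma\in\{+,-\}$ and $j\ne a^{-\sigma}$. Such a rule reads "$i$ may take sign $\sigma$ if $j$ has sign $\sigma$." A rule with $j=a^\sigma$ is unconditional, and is said to *write* $\sigma$ on $i$. Every instruction writes $\sigma$ on $a^\sigma$, and the anchors have no other rules. Every cell has a rule in some instruction.

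A *configuration* is a pair $(A,B)$ of disjoint sets of cells, those with sign $+$ and those with sign $-$. Other cells are unsigned. An *execution* is a sequence of configurations $(A_t,B_t)$ joined by instructions $I_t$ such that:

- $G_{I_t}^+\subseteq A_t$ and $G_{I_t}^-\subseteq B_t$;
- every sign in configuration $t+1$ is permitted by a rule of $I_t$ applied to configuration $t$.

The *law of the program* has the cells as states. Each rule $(i,\sigma,j)$ of each instruction $I$ gives an action at $i$ with support $G_I^\sigma\cup\{j\}$. Every support contains exactly one anchor. Given $p$ such that no support has more than $1/p$ cells, the action assigns probability $p$ to each other cell of its support and the remainder to the anchor.

**Lemma 7:** Every separated run of positive length in the law of a program is an execution, after exchanging the two sides if necessary. Before the last index, every action supported in $A_t$ or in $B_t$ comes from the instruction $I_t$.

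**Proof:** Let the length be $\ell$. For $t<\ell$, each of $A_t,B_t$ contains a support, so each contains exactly one anchor. Every action at an anchor has that anchor in its support. Hence $a^+$ stays on one side for $t<\ell$, say in $A_t$.

It follows that $A_t\supseteq G_I^+$ and $B_t\supseteq G_J^-$ for some $I,J$. By (3), $I=J$; call this instruction $I_t$. An action supported in $A_t$ omits $a^-$, so its sign is $+$. It also misses $G_{I_t}^-$, so by (3) it comes from $I_t$. If its rule is $(i,+,j)$, then $j\in A_t$. The argument for $B_t$ is the same. ∎

**Definition:** A *counter of period $L$* is a program with a distinguished instruction, *restart*, such that:

(C1) executions without a restart have bounded length;

(C2) some execution indexed by all integers has period $L$ and restarts exactly once per period.

The law of a counter is not weakly ergodic. We make it so, by a very small amount, by attaching a *fuse* of length $s\geq1$. Add cells $u_1,\dots,u_s$, and put $u_1$ in the positive guard of restart. Restart receives the rules

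$$(u_j,+,u_{j+1})\quad(j<s),\qquad(u_s,-,a^-).$$

Every other instruction receives the rules $(u_j,+,u_j)$, $1\le j\le s$. Condition (3) is preserved.

**Lemma 8:** Let $p\le1/4$. The law of a counter of period $L$ with a fuse of length $s$ is weakly ergodic. It satisfies the hypotheses of Lemma 6 with $\Pi=L$ and $M=Lp^{-sL}/4$.

**Proof:** After the first restart of an execution, $u_s$ can never have sign $+$. After the second, neither can $u_{s-1}$, and so on. There are thus at most $s$ restarts. By (C1), executions have bounded length. Lemmas 7 and 1 give weak ergodicity.

Take the execution $(A_t,B_t),I_t$ of (C2), without the fuse. Define $x$ at stage $k$ as follows. A cell of $A_{-k}\cup B_{-k}$ uses the action from a rule of $I_{-k-1}$ that permits its sign. A fuse cell uses its unique rule in $I_{-k-1}$. Other cells use any fixed action. These choices can be made with period $L$. Call $k$ a *restart stage* if $I_{-k-1}$ is restart, and put

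$$E_k=A_{-k}\cup\{u_1,\dots,u_s\}.$$

The process from $a^-$ is in $B_{-k}$ at every stage $k$. This proves (a).

A process in $E_k$ moves into $E_{k+1}$, unless it is at $u_s$ and $k$ is a restart stage. Consider how the process from $a^+$ can be at $u_s$ at a restart stage $k$. It must have entered $u_1$ in the transition made at stage $k-sL$. It must then have stayed in place at every ordinary stage, and advanced one fuse cell at every restart stage.

This prescribes the outcomes of $sL$ consecutive transitions, each of conditional probability at most $p$. The event therefore has probability at most $p^{sL}$, and it is impossible for $k\le sL$. At most $N/L$ restart stages lie in $(sL,N]$. So the process has left the sets $E_k$ by stage $N$ with probability at most $Np^{sL}/L$. This proves (b). ∎

### 3.3 A Ternary Counter

The fuse turns the period of a counter into an exponent. To match Theorem 3, we need a period of order $3^m$ from $m+O(1)$ cells. We obtain it by storing the position of a carry in the digits that the carry has already passed.

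Fix $m\ge0$. The $m+8$ cells are the anchors, four *label* cells, two auxiliary cells $d_{-1},d_0$, and *digits* $d_1,\dots,d_m$. A digit has value 2 if its sign is $+$, value 1 if its sign is $-$, and value 0 if it is unsigned.

For $1\le j\le m+1$, the *address pattern* $\alpha_j$ assigns signs to $d_{-1},\dots,d_{j-1}$. It gives $d_i$ the sign $(-1)^i$ if $i\le j-3$, and the opposite sign if $i=j-2$ or $i=j-1$. Two facts will be used.

(P1) If $j<j'$, then $\alpha_j$ and $\alpha_{j'}$ disagree at $d_{j-2}$.

(P2) If $j+2\le j'$, they disagree at both $d_{j-2}$ and $d_{j-1}$. These two cells have opposite signs in $\alpha_j$.

The instructions are the pairs $(j,\mu)$ with $1\le j\le m$ and $\mu\in\{0,1,2\}$, together with the restart $(m+1,0)$. We call $j$ the *address*. Match the six possible pairs $(j\bmod2,\mu)$ with the six two-element sets of label cells. Besides the anchors, the guard of $(j,\mu)$ requires:

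- sign $+$ on its two label cells, and sign $-$ on the other two;
- the pattern $\alpha_j$;
- value $\mu$ at $d_j$, if $\mu\ge1$.

Every instruction may write either sign on each label cell. Under $(j,\mu)$, each digit $d_i$ with $i>j$ may keep its sign. The remaining rules are as follows.

| Instruction | Signs written |
|---|---|
| carry $(j,0)$, $j\le m$ | $\alpha_{j+1}$ |
| decrement $(j,2)$ | $\alpha_1$; $+$ on $d_1,\dots,d_{j-1}$; $-$ on $d_j$ |
| decrement $(j,1)$ | $\alpha_1$; $+$ on $d_1,\dots,d_{j-1}$; nothing on $d_j$ |
| restart | $\alpha_1$; $+$ on $d_1,\dots,d_m$ |

**Lemma 9:** This is a counter of period $L_m=(3^{m+1}-1)/2$. If $m\ge1$, no execution uses the same instruction twice in succession.

**Proof:** Two instructions with different label sets satisfy (3) on the label cells. Two distinct instructions with the same label set have addresses differing by at least 2. They satisfy (3) by (P2).

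By (P1), a carry at address $j$ can be followed only by an instruction at address $j+1$. Every other instruction can be followed only by one at address 1. For $m\ge1$, the only candidates for immediate repetition are therefore $(1,2)$ and $(1,1)$. Each of these lowers the value of $d_1$ below what its own guard requires.

For (C1), let $j_t$ be the address of $I_t$, and put

$$\Phi_t=\sum_{i=j_t}^m3^{i-1}\cdot(\text{value of }d_i\text{ in configuration }t).$$

Digits above the current address cannot increase, so a carry does not increase $\Phi$. A decrement at $j$ removes at least $3^{j-1}$ at $d_j$ and adds at most $3^{j-1}-1$ at lower digits. It therefore lowers $\Phi$. Since $0\le\Phi<3^m$ and at most $m$ carries occur in succession, (C1) follows.

For (C2), begin with $\alpha_1$ and all digits equal to 2. At address $j\le m$, execute $(j,\mu)$ with $\mu$ the value of $d_j$. At address $m+1$, restart. Give the label cells the signs needed by the next instruction, and give every other cell the sign that its rules permit.

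This counts down from $3^m-1$ to 0 and starts again. One period has $3^m-1$ decrements, one restart, and $3^{m-j}$ carries at each address $j\le m$. The total is $L_m$. ∎

**Theorem 10:** If $n\ge11$ and $0<p\le1/n$, then

$$p^{-(3^{n-9}-1)/2}\le H(n,p)\le F(n,p)\le p^{-3^n/2}.$$

The lower bound is attained with periodic rewards and at most $6n$ actions per state.

**Proof:** Take $m=n-10$ and a fuse of length 1. With the initial state of Lemma 6 there are $n$ states. Each has at most $2(3m+1)$ actions. By Lemmas 6, 8 and 9, every solution horizon exceeds $L_mp^{-L_m}/4$. Here $L_m=(3^{n-9}-1)/2\ge4$. The upper bound is Theorem 3. ∎

**Corollary 11:** Fix the law of Theorem 10. Suppose a deterministic procedure reads rewards and returns the optimal first decision whenever that decision has margin $1/8$. On the rewards of Theorem 10, it must read some stage $k\ge\lfloor p^{-L_m}\rfloor$.

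**Proof:** Put $N=\lfloor p^{-L_m}\rfloor$, and replace all rewards from stage $N$ onward by zero. By Lemma 6, $y^-$ has margin $1/8$ in the new problem, while $y^+$ has margin $1/4$ in the old one. The two problems agree before stage $N$. ∎

A shorter counter with a longer fuse gives the dependence on the period.

**Theorem 12:** If $n\ge40$, $0<p\le1/n$ and $1\le\Pi\le3^{n/2}$, then

$$p^{-n\Pi/12}\le H(n,p,\Pi)\le p^{-Cn\Pi}.$$

**Proof:** Choose the largest $m\geq0$ with $L_m\le\Pi$. Since $L_{m+1}=3L_m+1$, we have $L_m\ge\Pi/3$. Since $3^m\le L_m$, we have $m\le n/2$.

Attach a fuse of length $s=n-9-m\ge n/4+1$. By Lemmas 6 and 8, there is an $n$-state problem whose solution horizons exceed

$$L_mp^{-sL_m}/4\ge p^{-(s-1)L_m}\ge p^{-n\Pi/12}.$$

The upper bound is Theorem 5. ∎

The long horizon in Theorem 10 cannot be detected from the mixing of stationary policies.

**Theorem 13:** In the law of Theorem 10, every policy $f$ satisfies $\tau(P(f)^4)\le1-p^3$. For any stationary rewards with margin $1/8$, there is a solution horizon of size $O(p^{-3}\log(1/p))$.

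**Proof:** The added initial state is never entered, so we work on the cells. Run one process under the stationary policy $f$ and another under any strategy. Suppose their supports are disjoint at the start and after each of three transitions. They then form a separated run of length 3.

On the side that follows $f$, the sets with indices 2 and 1 contain the same anchor. That anchor uses the same action both times. By Lemma 7, this action comes from both $I_1$ and $I_0$. Hence $I_0=I_1$, contrary to Lemma 9.

The two processes therefore overlap within three stages, with mass at least $p^3$. In particular, $\tau(P(f)^3)\le1-p^3$ on the cells. This gives the first claim.

For stationary rewards, take $f$ and $b=b_k$ as in Section 2.3. Iterating the optimality equation gives $\operatorname{sp}b\le2\sum_\ell\tau(P(f)^\ell)\le6p^{-3}$. Inequality (1), with $J=3$ and $\kappa=p^3$, now gives

$$\operatorname{sp}w_1\le6p^{-3}(1-p^3)^{\lfloor(N-1)/3\rfloor}.\qquad∎$$

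For $p=1/n$, the same law thus has horizons $O(n^3\log n)$ under stationary rewards and $n^{\Omega(3^n)}$ under suitable periodic rewards.

### 3.4 Two Actions and Fair Coins

Neither small probabilities nor large action sets are needed for doubly exponential growth.

**Theorem 14:** For every $m\ge2$ there is a weakly ergodic problem with at most $128(m+4)$ states, at most two actions per state, and transition probabilities in $\{0,1/2,1\}$, with the following property. Its rewards are periodic, its first decision has margin $1/4$, and every solution horizon exceeds $2^{2^m}$.

**Proof:** We first build a counter with five instructions, and then replace its actions by binary trees.

*The counter.* The cells are the anchors, five label cells, digits $d_1,\dots,d_m$, and clock cells $z_1,\dots,z_m$. The instructions are three *shifts*, called fill, take and copy, together with tick and restart.

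Each guard requires $+$ on its own label and $-$ on the other four, which gives (3). Shifts require $+$ on $z_m$, and take also requires $+$ on $d_1$. Tick and restart require $-$ on $z_m$.

Every instruction may write $-$ on any label. It may write $+$ only on the labels of its successors:

| Instruction | Successors |
|---|---|
| fill | fill, take, restart |
| take, copy | copy, tick |
| tick, restart | fill, take |

A shift writes $-$ on $z_1$. For $i<m$, it lets $z_{i+1}$ take the sign of $z_i$, and lets $d_i$ take $+$ if $d_{i+1}$ has it. The digit $d_m$ may take $+$ always under fill, never under take, and under copy if $d_1$ has it. Tick and restart write $+$ on all clock cells and let each digit keep $+$.

After $m$ successive shifts, $z_m$ cannot be $+$. After a tick or restart followed by fewer than $m$ shifts, it cannot be $-$. Apart from at most $m+1$ instructions at each end, an execution therefore consists of *rounds*. Each round has $m$ shifts followed by a tick or restart.

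Read the digits as a binary number, with $+$ meaning 1 and $d_1$ least significant. A round ending in tick consists of $j$ fills, one take and $m-j-1$ copies, for some $j$. It changes $d_{j+1}$ from 1 to 0 and raises no higher digit. The number therefore decreases, which proves (C1).

For (C2), take $j$ to be the number of trailing zeros. When the number is zero, use $m$ fills and a restart. The period is $L=(m+1)2^m$.

Attach a fuse of length 1. There are now $2m+8$ cells, each with at most eight actions, and each support has at most eight cells. Take $p=1/8$. Let $x$ and $E_k$ be given by the proof of Lemma 8, extended periodically to all integers $k$.

*The trees.* Make each cell the root of a tree of 63 states, with depths 0 through 5. The first three moves are deterministic binary choices that select an action of the cell, repeating actions if there are fewer than eight. The next three moves are fair coin tosses. The last toss leads to a root, and the eight outcomes realize the selected action's distribution. One original transition now takes six stages.

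Make one change at the two anchors. Each of their two actions stays at the anchor with probability $1/2$, and otherwise makes the chosen move.

The new law is weakly ergodic. Under any strategy, every process reaches an anchor within 12 stages with positive probability, and it can then wait there. Suppose two processes have disjoint supports for a long time. The roots in their supports at stages $12,18,24,\dots$ form nonempty disjoint sets. In reverse order these sets are a separated run of the original law. Such runs have bounded length, so Lemma 1 applies.

Define a strategy $x'$ by sending a process that leaves root $i$ at stage $k$ toward the action $x^i_{\lfloor k/6\rfloor}$. This is a Markov strategy, since the current stage and depth determine the departure stage. Let $E'_k$ contain a state of depth $c$ in the tree of $i$ exactly when $i\in E_{\lfloor(k-c)/6\rfloor}$. Both $x'$ and $E'_k$ have period $6L$.

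Each anchor has the same sign at all times, so waiting does not affect the argument of Lemma 8. The process from $a^-$ never enters the sets $E'_k$. The process from $a^+$ can leave them only after being at $u_1$ at a stage $k$ for which $\lfloor k/6\rfloor$ is a restart stage. This requires arrivals at $u_1$ at all of the stages $k,k-6,\dots,k-6(L-1)$, an event of probability at most $8^{-L}$.

Lemma 6 therefore applies with $M=8^L/4\ge2^{2^m}$. The number of states is $63(2m+8)+1\le128(m+4)$. ∎

By Theorem 3, the worst case horizon for such problems with at most $n$ states and margin $1/8$ is $2^{2^{\Theta(n)}}$.

## 4. Summary and Conclusions

For a finite stationary law, weak ergodicity and a unique best first decision guarantee that a forecast horizon exists. We have found its worst case size. With a fixed margin, large $n$ and $p\le1/n$, its logarithm is of order $3^n\log(1/p)$. The cost based rule of Bean, Smith and Lasserre achieves this order, and no rule for arbitrary bounded rewards does better. For rewards of period at most $\Pi\le3^{n/2}$, the logarithm of the worst case solution horizon is of order $n\Pi\log(1/p)$.

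A shorter guarantee requires more information, such as a quantitative coefficient of ergodicity valid for all strategies, or knowledge that the rewards are periodic. Rapid mixing of every stationary policy is not enough.

We have not determined the constant factor in the exponent of Theorem 10, or the exact order for periods between $3^{n/2}$ and $3^{n-9}/2$. The best constant in the top exponent of Theorem 14 also remains open.
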